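# Matrix Approximation and Projective Clustering via a Random Minor

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deshpande, Rademacher, Vempala, and Wang (Theory of Computing 2006) showed that every matrix has $k+k(k+1)/\varepsilon$ rows whose span contains the rows of a rank-$k$ approximation with squared Frobenius error at most $1+\varepsilon$ times the optimum. Their proof has two stages: volume sampling gives a $(k+1)$-approximation, and adaptive sampling improves it. We give a one-stage proof, using the Cauchy–Binet formula and an exchange of two indices. It yields their $(k+1)$ and $(1+\varepsilon)$ theorems together, and lowers the number of rows to $k-1+\lceil k/\varepsilon\rceil$, which is optimal up to the additive term $k-1$. We also give a short derivation of their approximation scheme for projective clustering.

**ACM Classification:** G.1.3, F.2.1

**AMS Classification:** 68W25, 15A15

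**Key words and phrases:** low-rank approximation, volume sampling, projective clustering.

## 1 Introduction

### 1.1 Motivation

The best rank-$k$ approximation $A_k$ of a real matrix $A$ is in general built from all the rows of $A$. Deshpande et al. [7] discovered that a few rows do almost as well, however large the matrix is. Their tool was *volume sampling*, in which a set of rows of a given size is drawn with probability proportional to the square of the volume that it spans.

Throughout, "rank-$k$" means of rank at most $k$. For a set $S$ of rows of $A$, we write $\pi_S(M)$ for the matrix obtained by projecting each row of $M$ onto the span of $S$.

**Theorem 1.1** ([7, Theorems 1.3 and 1.4]). *Let $A$ be a real matrix and $k\ge1$.*

*(a) If $k\le\operatorname{rank}(A)$ and $S$ is a volume sample of $k$ rows, then*
$$\mathsf E_S\|A-\pi_S(A)\|_F^2\le (k+1)\|A-A_k\|_F^2 .$$

*(b) For every $\varepsilon>0$, the span of some set of at most $k+k(k+1)/\varepsilon$ rows contains the rows of a rank-$k$ matrix $\tilde A_k$ with*
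$$\|A-\tilde A_k\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2 .$$

Part (b) is the main structural theorem of [7], and the one on which its clustering algorithm rests. The proof first obtains (a) by summing volumes of $(k+1)$-dimensional simplices and identifying the sum with a coefficient of a characteristic polynomial. It then draws more rows from a second distribution, builds unbiased estimators of the singular vectors from them, and bounds the variance of these estimators.

Why not simply draw a larger volume sample? Guruswami and Sinop [12] did so, and bounded the error of $\pi_S(A)$. But this matrix has rank $|S|$, so their theorem does not give (b). We show that the larger sample does suffice, and that its analysis is about as short as the proof of (a) alone.

### 1.2 Our results

We project $A_k$ instead of $A$. The rank constraint then holds automatically.

**Theorem 1.2.** *Let $1\le k\le s\le\operatorname{rank}(A)$, and let $S$ be a volume sample of $s$ rows of $A$. Then the rank-$k$ matrix $\pi_S(A_k)$ satisfies*
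$$\mathsf E_S\|A-\pi_S(A_k)\|_F^2\le\Big(1+\frac{k}{s-k+1}\Big)\|A-A_k\|_F^2 .$$

To see the idea, suppose that $A$ is diagonal. Each of the $k$ heavy directions is then either sampled or missed entirely. A sample that misses one must contain at least $s-k+1$ light directions. Exchanging any of these for the missing direction gives a sample that is at least as likely, and this limits the probability of a miss. A random $s\times s$ minor shows that, on average, every matrix behaves exactly like a diagonal one. The proof is in Section 2.

The case $s=k$ gives Theorem 1.1(a), since $\pi_S(A)$ is the closest matrix to $A$ with rows in $\operatorname{span}(S)$. A larger $s$ gives Theorem 1.1(b) with fewer rows.

**Theorem 1.3.** *For every real matrix $A$, $k\ge 1$ and $\varepsilon>0$, the span of some set of at most $k-1+\lceil k/\varepsilon\rceil$ rows contains the rows of a rank-$k$ matrix $\tilde A_k$ with*
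$$\|A-\tilde A_k\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2 .$$

In *projective clustering*, the input is a set $P$ of $n$ points in $\mathbb R^d$. A solution consists of $j$ subspaces of dimension at most $k$, and its cost is
$$\mathcal C(F_1,\dots,F_j)=\sum_{p\in P}\min_i d(p,F_i)^2 .$$
The approximation scheme of [7] moves a good subspace onto a grid by a sequence of $k$ rotations. In Section 3 we replace these rotations by one choice of basis.

**Theorem 1.4.** *Given $P$, a bound $B\ge0$ on the optimal cost, and $0<\varepsilon<1$, one can find a solution of cost at most $(1+\varepsilon)B$ in time $d\,(n/\varepsilon)^{O(jk^2/\varepsilon)}$.*

This contains [7, Theorem 1.5], where the exponent is $O(jk^3/\varepsilon)$. The smaller exponent was already pointed out in [7, Section 5], so our contribution here is the proof.

### 1.3 Related work

Several later proofs of Theorem 1.1(b) improve the dependence on $k$, at the price of more machinery. Deshpande and Vempala [8] obtain $O(k/\varepsilon+k\log k)$ rows from many rounds of adaptive sampling. Drineas, Mahoney, and Muthukrishnan [9] sample by leverage scores, which requires a concentration estimate for the sampled singular vectors. Boutsidis, Drineas, and Magdon-Ismail [3] obtain $(2k/\varepsilon)(1+o(1))$ rows from spectral sparsification followed by adaptive sampling. Osinsky [14] and Cortinovis and Kressner [4] reach the factor $k+1$ with other rules for selecting $k$ rows; these can replace the first stage of [7]. See [10] for a recent survey.

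The closest result is that of Guruswami and Sinop [12]. Using Schur-concavity, they prove the inequality of Theorem 1.2 with the rank-$s$ matrix $\pi_S(A)$ in place of $\pi_S(A_k)$. Boutsidis et al. [3, Section 1.5.1] remark that it is not obvious how to extend this to rank-$k$ approximations. Theorem 1.2 is such an extension, with the same constant, and we have not found it in the literature.

The individual ingredients have earlier sources:

- Splitting the error along the left singular vectors, as in (2.1), goes back to Frieze, Kannan, and Vempala [11] and is used in [7].
- The random minor is a form of the standard description of volume sampling as a mixture of projection determinantal processes [13].
- The identity in Lemma 2.1 is known. It follows from a formula of Rodomanov and Kropotov [15, Lemma 3.3], and appears for kernel interpolation in Belhadji, Bardenet, and Chainais [2, Theorem 1].
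- Estimates of the type (2.3) are derived in [2] from the inequality of [12], and by Dereziński and Yang [5] from majorization. Our exchange argument is instead a term-by-term comparison, in the spirit of [7, inequality (3.4)].

What we add is the observation that these ideas prove the rank-$k$ theorem directly, together with a short route through them. No result from these papers is assumed in our proofs.

### 1.4 Notation and preliminaries

Let $A\in\mathbb R^{m\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_n\ge0$, padded with zeros if necessary. Then $\|A-A_k\|_F^2=\sum_{l>k}\sigma_l^2$. We write $A_S$ for the submatrix with row indices $S$, and $A_{S,J}$ for the submatrix with row indices $S$ and column indices $J$. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$. For a subspace $W$, the orthogonal projection onto $W$ is $\pi_W$, and $d(x,W)=\|x-\pi_W(x)\|$.

For a matrix $M$ with $t$ rows, $\operatorname{vol}(M)=\sqrt{\det(MM^T)}$ is the volume of the parallelepiped spanned by its rows. A *volume sample* of size $s\le\operatorname{rank}(A)$ is a random $s$-subset $S$ of $\{1,\dots,m\}$, drawn with probability proportional to $\operatorname{vol}(A_S)^2$. Using simplices, as in [7], gives the same distribution.

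Apart from the singular value decomposition, we need two textbook facts.

- *Cauchy–Binet:* $\operatorname{vol}(M)^2$ is the sum of the squares of the $t\times t$ minors of $M$.
- *Base times height:* appending a row $x$ to $M$ multiplies the volume by the distance from $x$ to the row space of $M$.

## 2 Multiplicative approximation via a random minor

*Proof of Theorem 1.2.* An orthogonal change of coordinates in $\mathbb R^n$ affects neither volumes nor errors, so we may take the right singular vectors to be $e_1,\dots,e_n$. The columns $c_1,\dots,c_n$ of $A$ are then orthogonal, $\|c_i\|=\sigma_i$, and $A_k=\sum_{i\le k}c_ie_i^T$. Hence
$$A-\pi_S(A_k)=\sum_{i\le k}c_i\big(e_i-\pi_S(e_i)\big)^T+\sum_{l>k}c_le_l^T ,$$
and by the orthogonality of the columns,
$$\|A-\pi_S(A_k)\|_F^2=\sum_{i\le k}\sigma_i^2\,d(e_i,\operatorname{span}(S))^2+\|A-A_k\|_F^2 .\tag{2.1}$$

Let $J$ be a random $s$-subset of $\{1,\dots,n\}$, drawn with probability proportional to $\prod_{l\in J}\sigma_l^2$. Lemma 2.1 below shows that $\mathsf E_S\, d(e_i,\operatorname{span}(S))^2=\Pr(i\notin J)$.

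Fix $i\le k$. For $l>k$, exchanging $l$ for $i$ matches the sets that contain $l$ but not $i$ with those that contain $i$ but not $l$. In the weight of a set, it replaces the factor $\sigma_l^2$ by $\sigma_i^2$. Therefore
$$\sigma_i^2\Pr(i\notin J,\ l\in J)=\sigma_l^2\Pr(i\in J,\ l\notin J)\le\sigma_l^2 .\tag{2.2}$$
A set $J$ that misses $i$ has at least $s-k+1$ elements greater than $k$. Summing (2.2) over $l>k$ thus gives
$$(s-k+1)\,\sigma_i^2\Pr(i\notin J)\le\|A-A_k\|_F^2 .\tag{2.3}$$
So each of the $k$ terms of the sum in (2.1) has expectation at most $\|A-A_k\|_F^2/(s-k+1)$. $\square$

**Lemma 2.1.** *Let $A$ have orthogonal columns of lengths $\sigma_1,\dots,\sigma_n$, and let $1\le s\le\operatorname{rank}(A)$. Let $S$ be a volume sample of $s$ rows, and let $J$ be an $s$-subset of the columns drawn with probability proportional to $\prod_{l\in J}\sigma_l^2$. Then for every $i$,*
$$\mathsf E_S\,d(e_i,\operatorname{span}(S))^2=\Pr(i\notin J).$$

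*Proof.* Draw $S$ and $J$ together, with probability proportional to $\det(A_{S,J})^2$. They have the required distributions, since Cauchy–Binet, applied to the rows in $S$ and to the columns in $J$, gives
$$\sum_J\det(A_{S,J})^2=\operatorname{vol}(A_S)^2,\qquad \sum_S\det(A_{S,J})^2=\prod_{l\in J}\sigma_l^2 .$$

Now append the row $e_i^T$ to $A_S$. An $(s+1)\times(s+1)$ minor of the new matrix vanishes unless it uses column $i$. The minor on the columns $J\cup\{i\}$, where $i\notin J$, equals $\pm\det(A_{S,J})$. Computing the squared volume of the new matrix by Cauchy–Binet, and again as base times height, we get
$$\sum_{J\not\ni i}\det(A_{S,J})^2=\operatorname{vol}(A_S)^2\,d(e_i,\operatorname{span}(S))^2 .$$
This says that $\Pr(i\notin J\mid S)=d(e_i,\operatorname{span}(S))^2$ for every $S$ of positive probability. Average over $S$. $\square$

*Proof of Theorem 1.3.* Put $s=k-1+\lceil k/\varepsilon\rceil$, so that $s\ge k$ and $k/(s-k+1)\le\varepsilon$. If $s\le\operatorname{rank}(A)$, choose a set $S$ whose error in Theorem 1.2 is at most the expectation, and let $\tilde A_k=\pi_S(A_k)$. Otherwise fewer than $s$ rows span the whole row space, and we take $\tilde A_k=A_k$. $\square$

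Since $k-1+\lceil k/\varepsilon\rceil<k+k(k+1)/\varepsilon$, both parts of Theorem 1.1 are now proved.

Known examples show that little is lost. For any $s\ge k$ and $\eta>0$, there is a matrix with $A\ne A_k$ for which every set $S$ of $s$ rows satisfies
$$\|A-\pi_S(A)\|_F^2\ge(1+k/s-\eta)\|A-A_k\|_F^2$$
(see [12, Lemma 6.2], which builds on [8]). Hence the number of rows in Theorem 1.3 cannot be brought below $\lceil k/\varepsilon\rceil$. For $s=k$, the factor $k+1$ is best possible [7, Proposition 3.3].

## 3 Application: Projective clustering

By Theorem 1.3, each optimal cluster has a nearly optimal subspace $W$ inside the span of a few input points. Following [7], we enumerate these spans, lay a grid around the projection of each input point, and try the subspaces spanned by grid points. Time is counted in arithmetic operations on real numbers, including square roots. We may assume $jk<n$, since otherwise splitting $P$ into $j$ groups of at most $k$ points gives cost zero.

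> **Algorithm Grid**
>
> Input: $P\subseteq\mathbb R^d$, integers $j,k\ge1$, a bound $B\ge0$, and $0<\varepsilon<1$.
>
> Output: $j$ subspaces of dimension at most $k$.
>
> 1. Let $s=k-1+\lceil 2k/\varepsilon\rceil$ and $N=\lceil 6k\sqrt{ns}/\varepsilon\rceil$.
> 2. For every $T\subseteq P$ with $|T|\le s$, find an orthonormal basis $f_1,\dots,f_t$ of $L=\operatorname{span}(T)$, and form
> $$D_T=\Big\{\pi_L(p)+\frac{\sqrt B}{N}\sum_{a=1}^t z_af_a\ :\ p\in P,\ z\in\{-2N,\dots,2N\}^t\Big\}.$$
> Record the span of each set of at most $k$ points of $D_T$.
> 3. Return the cheapest $j$-tuple of recorded subspaces.

Rounding an arbitrary basis of $W$ to the grid could magnify the rounding errors, because the projected points might have large coefficients in that basis. A basis of maximum volume prevents this. The device is the classical one behind Auerbach bases and barycentric spanners [1].

**Lemma 3.1.** *Let $Q\subseteq\mathbb R^d$ be finite, and let $W$ be a subspace of dimension at most $k$. Suppose that each $p\in Q$ is assigned a point $g(p)$ with $\|g(p)-\pi_W(p)\|\le\delta$. Then some set of at most $k$ of the points $g(p)$ spans a subspace $F$ such that*
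$$d(p,F)\le d(p,W)+k\delta\qquad\text{for all }p\in Q.$$

*Proof.* Let $r\le k$ be the dimension of the span of $\pi_W(Q)$. Choose $p_1,\dots,p_r\in Q$ whose projections onto $W$ span a parallelepiped of maximum volume, and let $F$ be the span of $g(p_1),\dots,g(p_r)$. (If $r=0$, then $F=\{0\}$.)

For $p\in Q$, write $\pi_W(p)=\sum_a\alpha_a\pi_W(p_a)$. Replacing $p_a$ by $p$ multiplies the volume by $|\alpha_a|$, so $|\alpha_a|\le1$. The point $\sum_a\alpha_ag(p_a)$ of $F$ is therefore within $k\delta$ of $\pi_W(p)$. $\square$

*Proof of Theorem 1.4.* Let $P_1,\dots,P_j$ be the partition of $P$ induced by a solution of cost at most $B$. Empty parts may be ignored. Apply Theorem 1.3, with $\varepsilon/2$, to the matrix whose rows are the points of $P_i$, and let $W_i$ be the row space of the approximation. Then $\dim W_i\le k$, and $W_i\subseteq L_i=\operatorname{span}(T_i)$ for some $T_i\subseteq P_i$ with $|T_i|\le s$. Moreover,
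$$\sum_i\sum_{p\in P_i}d(p,W_i)^2\le(1+\varepsilon/2)B.\tag{3.1}$$

For $p\in P_i$, the vector
$$\pi_{W_i}(p)-\pi_{L_i}(p)=\pi_{L_i}\big(\pi_{W_i}(p)-p\big)$$
lies in $L_i$ and has length at most $d(p,W_i)\le2\sqrt B$. Rounding its coordinates gives a point $g(p)\in D_{T_i}$ within $\delta=\sqrt{sB}/N$ of $\pi_{W_i}(p)$. Lemma 3.1 now supplies a recorded subspace $F_i$ with $d(p,F_i)\le d(p,W_i)+k\delta$ for all $p\in P_i$. By (3.1) and the triangle inequality in $\mathbb R^n$,
$$\sqrt{\mathcal C(F_1,\dots,F_j)}\le\sqrt{(1+\varepsilon/2)B}+k\delta\sqrt n\le\Big(\sqrt{1+\varepsilon/2}+\frac\varepsilon6\Big)\sqrt B\le\sqrt{(1+\varepsilon)B}.$$
The last step uses $\sqrt{1+\varepsilon}-\sqrt{1+\varepsilon/2}\ge\varepsilon/(4\sqrt2)\ge\varepsilon/6$.

For the running time, $s\le3k/\varepsilon$ and $k<n$ give $N=(n/\varepsilon)^{O(1)}$. The number of recorded subspaces is at most
$$(n+1)^s\big(1+n(4N+1)^s\big)^k=(n/\varepsilon)^{O(k^2/\varepsilon)}.$$
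There are thus $(n/\varepsilon)^{O(jk^2/\varepsilon)}$ tuples, and each can be built and evaluated in time $d\,(n/\varepsilon)^{O(1)}$. $\square$

## 4 Conclusions

A single volume sample accounts for both multiplicative approximation theorems of [7]. Such a sample can be drawn in polynomial time [6, 12], so Theorem 1.2 is also algorithmic. Adaptive sampling remains the basis of the separate pass-efficient algorithm in [7], which we have not addressed.

The worst-case number of rows needed for a rank-$k$, $(1+\varepsilon)$-approximation lies between $\lceil k/\varepsilon\rceil$ and $\lceil k/\varepsilon\rceil+k-1$. We do not know its exact value in general.
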